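\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}

\title{A Dichotomy Theorem for Monadic Formula Equations\\ over Cayley Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of deciding whether a formula equation has a first-order solution. We treat equations with unary predicate variables and arbitrary first-order constraints in the theory of $k$ bijections without cycles, with unary predicates and constants. We prove that solvability is decidable whenever the relations imposed on the unknowns have a cyclic polymorphism. For every other finite set of relations containing equality it is undecidable, already for $k=2$. The border is thus that of the dichotomy theorem for constraint satisfaction. In particular, solvability of Horn formula equations with unary predicate variables is decidable in this theory and in the theories of one or several successor functions.
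\end{abstract}

\section{Introduction}

A formula equation asks for first-order formulas that make a given formula valid when they are substituted for its predicate variables. The best-known case is that of constrained Horn clauses, whose solutions are the inductive invariants of program verification~\cite{BGMR}. Hetzl and Kloibhofer~\cite{HK21,HK25} proved that every valid Horn formula equation has a least solution in least fixed-point logic. Their primary interest, however, is solvability in first-order logic itself. They show that this is strictly stronger than validity, by an example with two unary predicate variables and a successor function.

This leaves the question of how to recognise the solvable equations. Decision procedures are known for quantifier-free equations~\cite{EHW} and for solutions of a prescribed form, such as affine ones~\cite{HZ}. If every first-order formula is a candidate, there is no evident bound on the search. Indeed, a recent theorem of Reznik~\cite{Reznik} on distributed algorithms implies that solvability is undecidable for unary predicate variables over trees, where validity is decidable by Rabin's theorem.

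In this paper we determine for which kinds of clauses solvability is decidable in this setting. We work in the theory $T_k$ of $k$ bijections without cycles, with unary predicates and constants. Its models are disjoint unions of labelled Cayley trees. The unknowns are unary and take values in a finite set. A clause consists of an arbitrary first-order constraint and a conclusion, which requires some values of the unknowns to satisfy a relation from a set $\Gamma$. We prove that solvability is decidable if $\Gamma$ has a cyclic polymorphism. If $\Gamma$ is finite, contains equality and has no cyclic polymorphism, then solvability in $T_2$ is undecidable. The same condition separates the polynomial-time from the NP-complete constraint satisfaction problems in the theorem of Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk}. Horn formula equations fall on the decidable side, since conjunction is a cyclic operation.

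The undecidability part follows from Reznik's theorem by standard reductions. Our main contribution is the decision procedure. It first constructs finitely many candidate solutions which may use an orientation of the tree, and then removes the orientation by means of the absorption theory of Barto and Kozik~\cite{BK12}.

Section~\ref{sec.feq} introduces the equations. In Section~\ref{sec.flex} we give a sufficient condition for local constraints to have a definable solution. In Section~\ref{sec.basis} we use it to compute a finite set of such solutions which can replace all others. The dichotomy theorem is proved in Section~\ref{sec.main} and applied in Section~\ref{sec.app}.

\section{Formula equations and constraint languages}\label{sec.feq}

Let $\F$ be the free group on $f_1,\ldots,f_k$, where $k\geq1$, and let $G=\{f_1^{\pm1},\ldots,f_k^{\pm1}\}$. We regard $\F$ as a tree with an edge between $v$ and $vg$ for $g\in G$. We write $B_r(v)$ for the ball of radius $r$ around $v$, and $B_r$ for $B_r(1)$. A \emph{subtree} is a nonempty connected set of vertices. The vertices \emph{behind} an edge $(y,y')$ are those closer to $y'$ than to $y$. \emph{Almost everywhere} means at all but finitely many vertices.

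A \emph{tree} over a finite alphabet $\Sigma$ is a map $t\colon\F\to\Sigma$. Its \emph{$r$-pattern} at $v$ is the map $u\mapsto t(vu)$ on $B_r$. An assignment of data to the vertices of trees is \emph{local}, of \emph{radius} $r$, if the data at $v$ depend only on the $r$-pattern at $v$. Data on an edge $(v,vg)$ count as data at $v$ indexed by $g$. A \emph{rule} $U$ is a local assignment of values from a finite set, and $U(t)$ is the labelling it produces on $t$.

Our first-order languages have equality, a unary function symbol for each $g\in G$, and any finite number of unary predicate symbols and constants. The theory $T_k$ says that $f_i^{-1}$ is the inverse of $f_i$ and that no nonempty reduced word over $G$ has a fixed point. A model of $T_k$ is a disjoint union of trees whose letters record the predicates and constants. Every rule can be written using quantifier-free formulas.

Let $A$ be a nonempty finite set and fix a surjection $\{0,1\}^b\to A$. An \emph{unknown} is a $b$-tuple of unary predicate variables, read as a function with values in $A$. For $A=\{0,1\}$ it is just a predicate variable.

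\begin{definition}
Let $\Gamma$ be a set of relations on $A$. A \emph{$\Gamma$-equation} is a formula equation $\exists X_1\cdots\exists X_n\,\psi$, where the $X_i$ are unknowns and $\psi$ is a finite conjunction of \emph{clauses}
\[
\forall\bar y\,\bigl(\varphi(\bar y)\to R(X_{i_1}(y_{j_1}),\ldots,X_{i_l}(y_{j_l}))\bigr)
\]
with $R\in\Gamma$. The \emph{constraint} $\varphi$ is any first-order formula without predicate variables. The equation is \emph{valid} in a theory $T$ if it holds in all models of $T$. It is \emph{solvable} in $T$ if $T\models\psi[\bar X\backslash\bar\chi]$ for some first-order formulas $\bar\chi$.
\end{definition}

Terms may be used as arguments of unknowns, since they can be moved into the constraint. A \emph{polymorphism} of $\Gamma$ is an operation on $A$ which, applied coordinatewise, preserves every relation in $\Gamma$. An operation $c$ of arity $p\geq2$ is \emph{cyclic} if $c(x_1,\ldots,x_p)=c(x_2,\ldots,x_p,x_1)$, and \emph{idempotent} if $c(x,\ldots,x)=x$.

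\begin{example}\label{ex.horn}
Horn formula equations with unary predicate variables are $\Gamma$-equations, where $\Gamma$ consists of the relations defined by propositional Horn clauses. This $\Gamma$ has the cyclic polymorphism $\land$. The parity example of~\cite{HK21} has essentially the clauses $X(0)$, $X(u)\to Y(f_1(u))$, $Y(u)\to X(f_1(u))$ and $X(u)\land Y(u)\to\bot$. It is valid but not solvable in $T_1$.
\end{example}

\begin{example}
The condition $P(u)\leftrightarrow X(u)\oplus X(f_1(u))\oplus X(f_2(u))$ amounts to two clauses whose relations have the cyclic polymorphism $x\oplus y\oplus z$. The equation is valid in $T_2$, since its instances can be satisfied one by one, moving outwards in the tree. It is not solvable. Let $P$ be the kernel of the homomorphism $\F\to\Z/3\Z$ with $f_i\mapsto i$. Then a definable $X$ is constant on the cosets of $P$, so the sum does not depend on $u$.
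\end{example}

We use two classical theorems. By \emph{Rabin's theorem}~\cite{Rabin}, the monadic second-order (MSO) theory of the tree $\F$ is decidable. MSO can quantify over trees and labellings, apply a given rule, and express finiteness. By \emph{Hanf's theorem}, see~\cite{BoK}, one can compute from a first-order formula $\varphi(\bar y)$ numbers $e,m\geq1$ with the following property. In models of $T_k$, the truth of $\varphi(\bar a)$ depends only on the isomorphism type of the $e$-neighbourhood of $\bar a$ and on how often each $e$-pattern occurs, counted up to $m$. In particular, in each single model every formula $\chi(y)$ is given by a rule.

\section{Flexible systems}\label{sec.flex}

In this section and the next, an \emph{algebra} is a nonempty finite set with one idempotent cyclic operation $c$ of a fixed prime arity $p$. A \emph{subuniverse} is a subset closed under $c$. A subset of a product is \emph{subdirect} if it projects onto each factor. An algebra is \emph{simple} if it has exactly two congruences. We call it \emph{affine} if it is isomorphic to $\Z/q\Z$ with $c(\bar x)=p^{-1}\sum_i x_i$ for a prime $q\neq p$. The nonempty subuniverses of a product of affine algebras are cosets of subgroups.

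A nonempty subuniverse $C$ \emph{absorbs} $A$ if some term operation takes its value in $C$ whenever all but at most one of its arguments lie in $C$. The algebra $A$ is \emph{absorption-free} if only $A$ absorbs $A$. Absorption is transitive and is preserved by taking images under subdirect binary subuniverses. Finitely many absorptions can be witnessed by one term, obtained by composition; see~\cite[Section~2]{BK12}. Quotients and finite products of absorption-free algebras are absorption-free, as one sees by considering preimages, projections and fibres. We need two theorems, which hold for all finite idempotent Taylor algebras and hence for ours.
\begin{itemize}
\item[(A)] If $A$ and $A'$ are absorption-free, then a subdirect subuniverse of $A\times A'$ which is connected as a bipartite graph equals $A\times A'$ \cite[Theorem~2.3]{BK12}.
\item[(B)] If the diagonal is a class of a congruence of $S^2$, then $S$ is polynomially equivalent to a module \cite{HM,BKS}.
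\end{itemize}
In (B), the operation $c$ is linear with equal coefficients that sum to $1$. So $c(\bar x)=p^{-1}\sum_i x_i$, and if $S$ is simple, then it is affine.

Write $a\sim a'$ if every homomorphism onto a simple algebra identifies $a$ and $a'$. Facts like the following are known, cf.~\cite{Kearnes,Zhuk}; we prove the form we need.

\begin{lemma}\label{lem.simple}
Let $A,A'$ be absorption-free, and let $S,S_1,\ldots,S_m$ be simple and absorption-free.
\begin{enumerate}
\item Every subdirect subuniverse $R$ of $A\times S_1\times\cdots\times S_m$ is, for some $J$, the graph of a homomorphism $A\times\prod_{j\in J}S_j\to\prod_{i\notin J}S_i$.
\item If $S$ is not affine, then every surjective homomorphism $f\colon A\times A'\to S$ depends on only one of its two arguments.
\item Let $R$ be a subdirect subuniverse of $(A\times A')\times S_1\times\cdots\times S_m$. If $((a,a'),\bar s)\in R$, $a\sim b$ and $a'\sim b'$, then $((b,b'),\bar s)\in R$.
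\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $m=1$. Being connected in the bipartite graph $R$ is a congruence of $S_1$. If it is equality, then $R$ is the graph of a homomorphism. Otherwise $R$ is the full product by (A). In general, take a maximal $J$ such that $R$ projects onto $A\times\prod_{j\in J}S_j$, and apply the case $m=1$ to each remaining coordinate.

2. Suppose $f$ depends on both arguments. The relation $\{(a',f(a,a'))\}$ is not the graph of a function, so it is $A'\times S$ by 1. Hence the image of the homomorphism $a\mapsto f(a,\cdot)$ is subdirect in $S^{A'}$, and by 1 it is isomorphic to a power of $S$. We replace $A$ by this image and treat $A'$ likewise. Now $f\colon S^l\to S$ depends on at least two coordinates.

Let $x$ be such a coordinate and $\bar y$ the others. As before, $\{(\bar y,f(x,\bar y))\}=S^l$. The relation $\{((\bar y,f(x,\bar y)),x)\}$ is thus subdirect in $S^l\times S$. It has only $|S|^l$ elements, so $f(\cdot,\bar y)$ is bijective for every $\bar y$. Fixing all but two such coordinates gives a homomorphism $f'\colon S^2\to S$ that is bijective in each argument. Fix $u_0\in S$ and map $(x,y)$ to the unique $u$ with $f'(u,x)=f'(u_0,y)$. This is a homomorphism, and the preimage of $u_0$ is the diagonal. So $S$ is affine by (B), a contradiction.

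3. By 1, each coordinate $i\notin J$ is given by a homomorphism from $A\times A'\times\prod_{j\in J}S_j$ onto $S_i$. Fix all its arguments except the first. The resulting homomorphism $A\to S_i$ is constant or surjective: by 2 if $S_i$ is not affine, and because its image is a coset otherwise. So it identifies $a$ and $b$. The same applies to $A'$.
\end{proof}

A \emph{shift} $\Omega$ is given by a finite alphabet and, for each $g\in G$, a set of pairs of letters permitted on the edges $(v,vg)$. It consists of all trees that respect these conditions. We assume that every letter occurs in $\Omega$; the others can be deleted effectively. Then every permitted labelling of a subtree extends to a member of $\Omega$.

\begin{definition}
A \emph{system} over a shift $\Omega$ and an algebra $A$ is a local assignment of subuniverses $R_t(v,w)$ of $A^2$ to the edges of all $t\in\Omega$, where $R_t(w,v)$ is the converse of $R_t(v,w)$. A \emph{solution} on $t$ is a map $z\colon\F\to A$ with $(z(v),z(w))\in R_t(v,w)$ for all edges. A rule $U$ \emph{solves} the system if $U(t)$ is a solution on $t$ for every $t\in\Omega$.

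The system is \emph{consistent} if there are nonempty \emph{domains} $D_t(v)$ such that each $R_t(v,w)$ is subdirect in $D_t(v)\times D_t(w)$. A consistent system is \emph{$n$-flexible}, where $n\geq1$, if the following hold for all $t\in\Omega$ and all $v$.
\begin{itemize}
\item[(F1)] If $w$ has distance $n$ from $v$, then every pair in $D_t(v)\times D_t(w)$ is $(z(v),z(w))$ for a solution $z$.
\item[(F2)] Every pair in $D_t(v)^2$ is $(z(v),z'(v))$ for solutions $z,z'$ that agree at distance $\geq n$ from $v$.
\end{itemize}
\end{definition}

We often omit $t$. A \emph{restriction} is a consistent system obtained by locally choosing subuniverses of the domains as new domains and intersecting the relations with their products.

In a consistent system every partial solution on a subtree extends to a solution. Let $P$ be the algebra of partial solutions on $B_n(v)$ in the case of (F1), and the algebra of pairs of such partial solutions that agree at distance $n$ in the case of (F2). We call $P$ a \emph{test algebra}. It is subdirect in a product of domains, and (F1) or (F2) says that it projects onto the product of two distinguished ones. The corresponding test algebra of a restriction is nonempty and consists of those members of $P$ whose entries lie in the new domains.

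In the next two lemmas we assume that $\Omega$ is \emph{$n$-separated}: distinct vertices at distance at most $n$ carry distinct letters. The first lemma adapts the absorption step of~\cite{BK14}.

\begin{lemma}\label{lem.absorb}
Every $n$-flexible system over an $n$-separated shift has an $n$-flexible restriction with absorption-free domains.
\end{lemma}
\begin{proof}
Let $r_0$ be the radius of the system and $r=r_0+2n$. Form the finite graph whose vertices are the $r$-patterns occurring in $\Omega$, with a $g$-edge from $x$ to $y$ if some $t\in\Omega$ has $x$ at $1$ and $y$ at $g$. Each vertex $x$ carries a domain $D_x$ and each edge a relation. For a walk $w$ let $R_w$ be the composition of the relations along it.

\emph{Claim. If $w$ is closed, then $R_w$ is reflexive and its transitive closure is symmetric.}

Let $v_i\in\F$ be the product of the first $i$ labels of $w$, and let $t\in\Omega$ have the initial pattern at $1$. As long as the $v_i$ stay in $B_n$, the patterns of the walk, placed at the $v_i$, all agree with $t$ on $B_{r_0+n}$. So far the walk therefore carries the same domains and relations as the walk $v_0,v_1,\ldots$ in $t$. If some $v_i$ has length $n$, then an initial segment of $w$ has the full relation by (F1), and by subdirectness so has $w$.

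Otherwise the last $v_i$ is $1$, because $\Omega$ is $n$-separated. So we have a closed walk in $t$. The relation of any closed walk in $t$ is reflexive, since every value extends to a solution. Suppose $R_w[C]=C$, and let $C_i$ be the image of $C$ after $i$ steps. If $v_i=v_j$, then the two closed walks into which $i$ and $j$ cut $w$ give $C_i\subseteq C_j\subseteq C_i$. Thus $C_i$ depends only on $v_i$. A closed walk in a tree traverses each of its edges in both directions, so the reverse of $w$ also maps $C$ to $C$. Taking for $C$ the set of elements reachable under $R_w$ from a given one proves the claim.

Choose a minimal family $(A_x)$ such that $A_x$ absorbs $D_x$ and all edge relations, restricted to the $A_x$, are subdirect. Write $R'_w$ for the composition of the restricted relations. Suppose some $A_x$ is not absorption-free. Consider the pairs $(x,C)$ where $C\neq A_x$ absorbs $A_x$. Draw an arrow from one such pair $(x,C)$ to another $(y,C')$ if the restricted relation of an edge from $x$ to $y$ maps $C$ onto $C'$. Take a strongly connected component without outgoing arrows.

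We show that it contains at most one pair for each $x$. Let $(x,C)$ and $(x,C')$ belong to it, so that $R'_w[C]=C'$ and $R'_{w'}[C']=C$ for closed walks $w,w'$. Choose $N$ such that $E=(R_{ww'})^N$ and $E'=(R'_{ww'})^N$ are transitive. By the claim, $E$ is an equivalence relation containing $R_w$. Let $(a,b)\in E\cap A_x^2$. Since $E'$ is finite, transitive and subdirect, there are $a',b'$ with
\[
(a,a'),\ (a',a'),\ (b',b'),\ (b',b)\in E'.
\]
Then $(a',b')\in E$. Let the term $s$ witness that $A_y$ absorbs $D_y$ for all $y$. Apply $s$ to labellings of the walk $(ww')^N$, one witnessing $(a',b')\in E$ and the others witnessing $(a',a')\in E'$ or $(b',b')\in E'$. This shows that the elements $s(b',\ldots,b',a',\ldots,a')$ form an $E'$-path from $a'$ to $b'$. Hence $(a,b)\in E'$. It follows that $C'\subseteq E[C]\cap A_x=E'[C]=C$, and by symmetry $C=C'$.

Now replace $A_x$ by $C$ for every $(x,C)$ in the component. Along each edge, the image of the new set at one end contains the new set at the other. So the relations remain subdirect, contradicting minimality.

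Thus $(A_x)$ defines a restriction with absorption-free domains. Each of its test algebras absorbs the original test algebra. Its projection to the two distinguished coordinates therefore absorbs the product of the two new domains. This product is absorption-free, so the projection is all of it.
\end{proof}

\begin{lemma}\label{lem.quotient}
Every $n$-flexible system with absorption-free domains over an $n$-separated shift has an $n$-flexible restriction whose domains are $\sim$-classes of the original domains.
\end{lemma}
\begin{proof}
A \emph{factor} at $v$ is a quotient of $D(v)$ by a maximal congruence. For an edge $(v,w)$, let $\bar R(v,w)$ be the image of $R(v,w)$ in the product of all factors at $v$ and at $w$. We shall locally choose a value in every factor so that all relations $\bar R(v,w)$ are satisfied.

Apply Lemma~\ref{lem.simple}.1 to $\bar R(v,w)$, with a one-element $A$. By Lemma~\ref{lem.simple}.2, a non-affine coordinate outside $J$ is the image of a single coordinate in $J$ under an isomorphism. An affine coordinate outside $J$ does not depend on the non-affine ones, because every homomorphism from a non-affine simple algebra to an affine one is constant. So $\bar R(v,w)$ is the product of a coset on the affine factors and a relation on the non-affine factors defined by isomorphisms between pairs. We treat these separately.

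Call two non-affine factors at adjacent vertices \emph{tied} if the projection of $\bar R$ to them is the graph of an isomorphism. Distinct factors at one vertex never determine each other. So all the isomorphisms above are ties, and a factor is tied to at most one factor at each neighbour. A connected component of ties therefore projects bijectively to a subtree. By (F1), this subtree has diameter less than $n$, so its letters are distinct. Using fixed orders, take its vertex with the least letter, choose the least value in the factor there, and propagate that value along the ties. This choice is local.

For the affine factors, fix group structures, and let $\bar a$ denote the image of $a\in D(v)$ in the product of the affine factors at $v$. Let $a(v)$ be the least element of $D(v)$. For each edge $e=(v,w)$ with $w=vf_i$, choose $b$ with $(a(v),b)\in R(v,w)$. By (F2) there are solutions $z,z'$ with $z(w)=b$ and $z'(w)=a(w)$ that agree outside $B_n(w)$. Put $\delta_e=\bar z-\bar z'$ behind $e$ and $\delta_e=0$ elsewhere. Then $\delta_e$ vanishes outside $B_n(w)$ and can be chosen locally. The labelling $\bar a+\delta_e$ satisfies the coset condition on $e$. On every other edge, $\delta_e$ lies in the subgroup belonging to that edge's coset. Hence the locally finite sum $\bar a+\sum_e\delta_e$ satisfies all coset conditions.

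The chosen values determine a $\sim$-class of each domain, and every $R(v,w)$ contains a pair from these classes. Apply Lemma~\ref{lem.simple}.3, with a one-element $A'$, to the image of $R(v,w)$ in the product of $D(v)$ and the factors at $w$. It shows that the restricted relations are subdirect. In particular, each test algebra $P$ has a member whose entries all lie in the chosen classes. Now apply Lemma~\ref{lem.simple}.3 to the image of $P$ in the product of its two distinguished domains and all factors of all its coordinates. It shows that the restriction is $n$-flexible.
\end{proof}

\begin{theorem}\label{thm.flex}
Every $n$-flexible system is solved by a rule.
\end{theorem}
\begin{proof}
If $\Omega$ is $n$-separated, apply Lemmas~\ref{lem.absorb} and~\ref{lem.quotient} alternately. Each round shrinks every domain with more than one element. After at most $|A|$ rounds all domains are singletons, and they form a solving rule.

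In general, since free groups are residually finite $p$-groups, there is a homomorphism $\pi$ from $\F$ to a group $Q$ of order $p^j$ whose kernel meets $B_n$ only in $1$. For $q\in Q$, add the label $q\pi(v)$ to each vertex $v$ of each $t\in\Omega$. All these trees form an $n$-separated shift, over which the system has a solving rule. Let $z_q(t)$ be the solution it produces.

Compose $c$ with itself along a complete $p$-ary tree of depth $j$. The resulting term $s$ is invariant under an iterated wreath product of cyclic groups, which is a Sylow $p$-subgroup of the symmetric group on its $p^j$ variables. We can therefore index the variables by $Q$ so that $s$ is invariant under right translations. Then $s((z_q(t))_{q\in Q})$ is a solution on $t$. Its value at $v$ depends only on a bounded pattern of $t$ at $v$ and not on $\pi(v)$, so it is given by a rule.
\end{proof}

\section{A finite basis of rules}\label{sec.basis}

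Fix a system that is \emph{basic}, meaning that $R_t(v,vg)$ depends only on $g$, $t(v)$ and $t(vg)$. For solutions $z,z'$ on the same tree, write $z\preceq z'$ if for every $v$ some solution agrees with $z$ at $v$ and with $z'$ almost everywhere.

If two solutions agree at $y$, then we may replace one by the other behind an edge $(y,y')$. Let $z\preceq z'$ and let $K$ be a finite subtree. Making such a replacement behind every edge leaving $K$ gives a solution that agrees with $z$ on $K$ and with $z'$ almost everywhere. It follows that $\preceq$ is transitive.

A \emph{layering} of period $L$ gives each vertex a neighbour as its parent and a level in $\Z/L\Z$. On every edge exactly one end must be the parent of the other, and the level of a child must be that of its parent plus one. The layerings of period $L$ form a shift. A \emph{layered rule} $Y$ consists of a period and a rule which reads both $t\in\Omega$ and a layering $\ell$ of that period, and always produces a solution $Y_\ell(t)$ on $t$.

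The next lemma does not use the operation $c$. Its menus are related in spirit to the certificates for rooted trees without inputs in~\cite{Balliu}.

\begin{lemma}\label{lem.layer}
One can compute a finite set of layered rules such that, for every solving rule $U$, some $Y$ in the set satisfies $U(t)\preceq Y_\ell(t)\preceq U(t)$ for all $t$ and $\ell$.
\end{lemma}
\begin{proof}
For $g\in G$, let $C_g$ be the set of reduced words not beginning with $g$. It consists of $1$ and its descendants when $g$ is the parent of $1$. A \emph{block} of height $L\geq1$ consists of some $g$ and a permitted labelling of $C_g\cap B_L$. Its root is $1$ and its leaves are the words of length $L$. The \emph{sort} of a vertex is its letter together with the direction of its parent. A block can be attached to any leaf that has the sort of its root.

A \emph{menu} is a nonempty subset of $A$ tagged with a sort; menus are only placed on vertices of their sort. Suppose a block has a menu $\Lambda$ on its root and menus $\Lambda_w$ on its leaves. An \emph{answer} is a choice of values $\lambda_w\in\Lambda_w$ such that, for every $\lambda\in\Lambda$, some partial solution on the block has the value $\lambda$ at the root and the values $\lambda_w$ at the leaves. A set $\calF$ of menus is \emph{good for $L$} if every block $\beta$ of height $L$ has a root menu $\Lambda(\beta)\in\calF$ that admits an answer for every placement of menus from $\calF$ on the leaves.

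For fixed $\calF$, the condition on $\beta$ is an MSO property of finite trees. So it is recognised by a computable deterministic bottom-up automaton. The set of pairs (root sort, state) attained by blocks of height $L+1$ is a computable function of that set for height $L$. This sequence of sets is eventually periodic, so we can decide whether $\calF$ is good for some $L$.

For each $\calF$ for which it is, fix such an $L$, the menus $\Lambda(\beta)$, the answers, and the partial solutions. These data define a layered rule of period $L$. Cut $t$ into blocks at the vertices of level $0$ and put $\Lambda(\beta)$ on the root of each block $\beta$. Give the leaves of each block the values of its answer. Every root is a leaf of the block above it, so it receives a value from its menu. Hence all blocks can be filled in. There are finitely many $\calF$, and these are our layered rules.

Let $U$ be a solving rule of radius $r\geq1$. For a block $\beta$ of height at least $r$, put
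\[
\Lambda_U(\beta)=\{U(t)(1)\mid t\in\Omega\text{ extends }\beta\},
\]
and let $\calF$ be the set of these menus. Attach blocks $\beta_w$ of height at least $r$ to the leaves of $\beta$, and extend the result to some $t\in\Omega$. We claim that the values $U(t)(w)$ are an answer for the menus $\Lambda_U(\beta)$ and $\Lambda_U(\beta_w)$. They clearly belong to the $\Lambda_U(\beta_w)$. Given $\lambda=U(t')(1)$ with $t'$ extending $\beta$, let $t''\in\Omega$ agree with $t$ on $C_g$ and with $t'$ elsewhere. Then $t''$ agrees with $t'$ on $B_r$ and with $t$ on each $B_r(w)$. So $U(t'')$ gives the required partial solution. Thus $\calF$ is good for every height $\geq r$. Let $Y$ be the layered rule computed for $\calF$, and let $L$ be its period.

Fix $t$, $\ell$ and a multiple $L'\geq r$ of $L$. Group the blocks of $t$ into \emph{large blocks} of height $L'$, and let $W$ be a set of large blocks. We decompose $t$ into blocks of two kinds: those in $W$, with the menus $\Lambda_U$, and the blocks of height $L$ inside the other large blocks, with the menus $\Lambda$. All these menus lie in $\calF$. So we can choose answers and fill in the blocks as before, obtaining a solution.

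If all blocks directly below a block are of its own kind, we use the answer given by $U(t)$ or $Y_\ell(t)$, according to the kind. If the root value also agrees with that solution, we use its filling too. The result then agrees with $U(t)$ on $W$ and with $Y_\ell(t)$ off $W$, except within a bounded distance of the border of $W$. A finite $W$ covering a large ball around a given vertex shows $U(t)\preceq Y_\ell(t)$. Its complement shows $Y_\ell(t)\preceq U(t)$.
\end{proof}

Call a layered rule $Y$ \emph{coherent} if $Y_\ell(t)\preceq Y_{\ell'}(t)$ for all $t,\ell,\ell'$.

\begin{lemma}\label{lem.coherent}
If $Y$ is coherent, then there is a solving rule $V$ with $Y_\ell(t)\preceq V(t)$ for all $t$ and $\ell$.
\end{lemma}
\begin{proof}
Whether some solution agrees with $Y_\ell(t)$ at $v$ and with $Y_{\ell'}(t)$ outside $B_\kappa(v)$ depends only on a bounded pattern of $(t,\ell,\ell')$ at $v$. By compactness, one $\kappa$ works for all $t,\ell,\ell',v$. Put $\rho=3\kappa+2$. We omit $t$ from the notation.

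For a finite subtree $K$, an \emph{$(\ell,K,\ell')$-patch} is a solution that equals $Y_\ell$ on $K$ and $Y_{\ell'}$ at distance $>\kappa$ from $K$. Patches exist for all $\ell,K,\ell'$: behind each edge $(y,y')$ leaving $K$, use a solution that equals $Y_\ell$ at $y$ and $Y_{\ell'}$ outside $B_\kappa(y)$. We prove three properties of an $(\ell,K,\ell')$-patch $z$.

\emph{(a) For every finite subtree $K'$, some $(\ell,K',\ell')$-patch agrees with $z$ at distance $>\kappa$ from the symmetric difference $\Delta$ of $K$ and $K'$.}
Construct the patch as above, but copy $z$ behind the edges that leave both $K$ and $K'$. Let $u$ have distance $>\kappa$ from $\Delta$. If $u\in K'$, then $u\in K$ and both patches equal $Y_\ell$ there. It remains to consider $u$ behind an edge $(y,y')$ that leaves $K'$ but not $K$. Then $y$ or $y'$ lies in $\Delta$, and so do all vertices of $K$ behind this edge. Hence $u$ has distance $>\kappa$ from $y$ and from $K$, and both patches equal $Y_{\ell'}$ at $u$.

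\emph{(b) For every $v$, the patch $z$ agrees on $B_{\rho+1}(v)$ with a patch whose subtree lies in $B_{\rho+\kappa+1}(v)$.}
If $K$ meets the latter ball, apply (a) to the intersection. Otherwise take the $(\ell',\{v\},\ell')$-patch $Y_{\ell'}$.

\emph{(c) For all $v$ and $\ell_0$, some solution agrees with $Y_{\ell_0}$ at $v$ and with $z$ at distance $\geq\rho$ from $v$.}
If $K$ misses $B_{2\kappa+1}(v)$, then $z=Y_{\ell'}$ on $B_{\kappa+1}(v)$. Otherwise apply (a) to $K\cup B_{2\kappa+1}(v)$. This gives a solution equal to $Y_\ell$ on $B_{\kappa+1}(v)$ and to $z$ outside $B_{3\kappa+1}(v)$. In either case, by the choice of $\kappa$, a change within $B_\kappa(v)$ produces the value $Y_{\ell_0}(v)$.

We define a new system over the algebra $A^{B_\rho}$. Its relation on an edge $(v,w)$ is generated by the pairs formed by the $\rho$-patterns of a patch at $v$ and at $w$. By (b) this assignment is local. The system is consistent, and its domain at $v$ is generated by the $\rho$-patterns of patches at $v$. In every pair of the relation the two patterns agree on their overlap, and their central values satisfy $R(v,w)$, since $c$ preserves these conditions. So every solution of the new system is the family of $\rho$-patterns of a solution of the original one.

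We show that the new system is flexible. Fix $\ell_0$, and put $j=\rho+2\kappa+1$ and $N=j+3\rho+\kappa+1$. We claim that every element of the domain at $v$ is attained by a solution of the new system which consists of the patterns of $Y_{\ell_0}$ outside $B_N(v)$. By idempotence it suffices to treat the pattern of a patch $z$. By (b) we may assume that $z=Y_{\ell'}$ outside $B_j(v)$. Let $z'$ be an $(\ell',B_{j+2\rho+1}(v),\ell_0)$-patch. Consider the labelling that equals $z$ on $B_{j+2\rho+1}(v)$ and $z'$ outside $B_j(v)$. On every set of diameter at most $2\rho+1$ it agrees with $z$ or with $z'$. Its $\rho$-patterns therefore form the required solution.

The claim gives (F2) for $n=2N+2$. It also gives (F1), by joining two such solutions at the midpoint between $v$ and $w$. Theorem~\ref{thm.flex} now yields a rule $V$ solving the original system, all of whose $\rho$-patterns lie in the new domains.

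Finally fix $v$ and $\ell_0$. Consider the $\rho$-patterns that agree at distance $\rho$ with a partial solution on $B_\rho(v)$ having the value $Y_{\ell_0}(v)$ at $v$. They form a subuniverse, which contains the patterns of all patches by (c). So it contains the pattern of $V(t)$ at $v$. Hence $Y_{\ell_0}(t)\preceq V(t)$.
\end{proof}

\begin{theorem}[Finite basis theorem]\label{thm.basis}
Given a basic system, one can compute a finite set $\calR$ of solving rules such that for every solving rule $U$ there is $V\in\calR$ with $U(t)\preceq V(t)$ for all $t\in\Omega$.
\end{theorem}
\begin{proof}
Coherence is an MSO statement, and so is the conclusion of Lemma~\ref{lem.coherent} for a given $V$. Test each layered rule $Y$ from Lemma~\ref{lem.layer} for coherence. For each coherent one, search for a rule $V$ as in Lemma~\ref{lem.coherent} and put it into $\calR$. Given $U$, the corresponding $Y$ is coherent by transitivity, and $U(t)\preceq Y_\ell(t)\preceq V(t)$.
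\end{proof}

\section{The dichotomy theorem}\label{sec.main}

We return to formula equations. Their constraints can count occurrences of patterns and relate distant vertices, and a solution may be given by different rules in different models.

Assume for now that $\Gamma$ has an idempotent cyclic polymorphism of prime arity and that the language has no constants. Fix a $\Gamma$-equation $\exists X_1\cdots\exists X_n\,\psi$. We view an interpretation of the unknowns as a labelling with values in the algebra $A^n$. Let $e$ and $m$ be given by Hanf's theorem for all constraints, let $h\geq1$ bound the length of $\bar y$ in all clauses, and put $d=h(2e+1)$.

\begin{lemma}\label{lem.robust}
Let $\calM\models T_k$ and let the labelling $z$ satisfy $\psi$ in $\calM$. For $\sigma\in\Sigma^{B_d}$, let $\Theta_\sigma$ be the subuniverse generated by those $d$-patterns of $z$ that occur together with $\sigma$ at infinitely many vertices. Suppose that at every vertex the $d$-pattern of a labelling $z'$ equals that of $z$ or lies in $\Theta_\sigma$, where $\sigma$ is the $d$-pattern of $\calM$ there. Then $z'$ satisfies $\psi$.
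\end{lemma}
\begin{proof}
Let $\bar a$ satisfy the constraint of a clause. Divide its entries into clusters by joining those at distance at most $2e+1$, and choose an entry of each cluster as its centre. The $e$-neighbourhood of a cluster lies within distance $d$ of the centre. Number by $1,\ldots,j$ the clusters at whose centres the $d$-patterns of $z$ and $z'$ differ, and let $\sigma_1,\ldots,\sigma_j$ be the $d$-patterns of $\calM$ at these centres.

Call $(\theta_1,\ldots,\theta_j)$ \emph{correct} if the conclusion of the clause holds when the values on cluster $i$ are read from $\theta_i$ and all other values from $z$. If each $\theta_i$ is one of the generators of $\Theta_{\sigma_i}$, move cluster $i$ to an occurrence of $(\sigma_i,\theta_i)$ far from all other clusters. The constraint remains true by Hanf's theorem, so the tuple is correct. When all other entries are fixed, the correct choices of $\theta_i$ form a subuniverse, by idempotence. Hence every tuple in $\prod_i\Theta_{\sigma_i}$ is correct.
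\end{proof}

For $\Pi\subseteq\Sigma^{B_d}$, call a vertex \emph{rare} if its $d$-pattern is not in $\Pi$, and let $\Omega_\Pi$ be the set of trees without rare vertices. We consider only $\Pi$ with $\Omega_\Pi\neq\emptyset$. Let $\Theta=(\Theta_\sigma)_{\sigma\in\Pi}$ be any family of subuniverses of $(A^n)^{B_d}$. A \emph{$\Theta$-labelling} has its $d$-pattern in $\Theta_\sigma$ wherever the tree has the $d$-pattern $\sigma$.

Take $d$-patterns as letters and as values, and require patterns at adjacent vertices to agree on their overlap. This turns $\Omega_\Pi$ into a shift and the $\Theta$-labellings into the solutions of a basic system. Let $\calR_\Pi$ be the union, over the finitely many $\Theta$, of the sets given by Theorem~\ref{thm.basis}. We regard its members as rules with values in $A^n$, extended arbitrarily to patterns that do not occur in $\Omega_\Pi$.

\begin{definition}
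A \emph{standard model} is given by $\Pi$, by trees $t_1,\ldots,t_j$ ($j\geq0$) each having a finite nonzero number of rare vertices, and by multiplicities $m_i\geq1$ with $\sum_i m_i\leq m\,|\Sigma^{B_d}|$. It consists of $m_i$ copies of each $t_i$ and countably infinitely many copies of each tree in $\Omega_\Pi$.
\end{definition}

\begin{lemma}\label{lem.criterion}
The equation is solvable in $T_k$ if and only if every standard model has the following property. There are $V\in\calR_\Pi$ and labellings $z_i$, equal to $V(t_i)$ almost everywhere, such that $\psi$ holds when each copy of $t_i$ is labelled by $z_i$ and every other component $t$ by $V(t)$.
\end{lemma}
\begin{proof}
We first note a consequence of compactness. If a tree has finitely many rare vertices, then every pattern that occurs infinitely often in it also occurs in a tree without rare vertices.

Suppose the equation is solvable. In a given standard model the solution is given by a rule $U$. Define $\Theta$ from it as in Lemma~\ref{lem.robust}. Each $t\in\Omega_\Pi$ occurs infinitely often, so $U(t)$ is a $\Theta$-labelling. Theorem~\ref{thm.basis} gives $V\in\calR_\Pi$ which produces $\Theta$-labellings on $\Omega_\Pi$ and satisfies:
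\begin{itemize}
\item[($*$)] for all $t\in\Omega_\Pi$ and all $y$, some $\Theta$-labelling of $t$ agrees with $U(t)$ on $B_d(y)$ and with $V(t)$ almost everywhere.
\end{itemize}
Let $r$ bound the radii of $U$ and $V$. Choose a ball $K$ in $t_i$ so large that the $(r+d)$-patterns on its boundary and outside it all occur in $\Omega_\Pi$. Let $(y,y')$ be an edge leaving $K$. Take a tree in $\Omega_\Pi$ that agrees with $t_i$ on $B_{r+d}(y)$, and replace it by $t_i$ behind $(y,y')$. The result is still in $\Omega_\Pi$, so ($*$) applies to it and to $y$. Let $z_i$ be the labelling given by ($*$) behind each such edge, and $U(t_i)$ on $K$.

Then $z_i$ agrees with $U(t_i)$ within distance $d$ of $K$ and with $V(t_i)$ almost everywhere. At each vertex outside $K$ its $d$-pattern is that of a $\Theta$-labelling. By Lemma~\ref{lem.robust}, the $z_i$ and $V$ together satisfy $\psi$.

Conversely, suppose every standard model has the property. Let $\calM$ be a countable model of $T_k$, and let $\Pi$ consist of the $d$-patterns that occur at least $m$ times in it. There are at most $m\,|\Sigma^{B_d}|$ rare vertices, so $\Omega_\Pi\neq\emptyset$. Let $t_1,\ldots,t_j$ represent the isomorphism classes of components with rare vertices, with their multiplicities. Then $\calM$ is a union of components of the resulting standard model $\calN$. Both have the same numbers of $e$-patterns up to $m$, so the constraints agree on tuples from $\calM$. Hence the given labelling of $\calN$ restricts to one that satisfies $\psi$ in $\calM$.

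We show that this labelling is given by a rule. Let $v$ be one of the finitely many vertices of $t_i$ at which $z_i$ differs from $V(t_i)$. For large $r$, the $r$-pattern at $v$ displays a rare vertex, so it occurs only finitely often in $\calN$. If a vertex has the same $r$-pattern as $v$ for all $r$, then it lies in a copy of $t_i$ and corresponds to the image of $v$ under an automorphism of $t_i$. This automorphism is a left translation that permutes the finite nonempty set of rare vertices. It is trivial, since $\F$ is torsion-free. Thus, for large $r$, only the copies of $v$ have its $r$-pattern, and we can correct $V$ on these patterns.

So in every countable model of $T_k$ some substitution satisfies $\psi$. By the compactness and L\"owenheim--Skolem theorems, finitely many substitutions $\bar\chi_1,\ldots,\bar\chi_l$ suffice for all models. A case distinction on the least $i$ for which the sentence $\psi[\bar X\backslash\bar\chi_i]$ holds combines them into one solution.
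\end{proof}

For the undecidability part we use two known results. A \emph{pp-power} of $(A;\Gamma)$ is a structure on some $A^j$ whose relations, viewed as relations on $A$, are definable from $\Gamma$ and equality by conjunction and existential quantification.
\begin{itemize}
\item[(C)] If $\Gamma$ is finite and has no cyclic polymorphism, then every finite relational structure is homomorphically equivalent to a pp-power of $(A;\Gamma)$. This combines \cite[Theorem~4.1]{BK12} with~\cite{BOP}.
\item[(D)] For $k=2$ it is undecidable, given finite sets $\Sigma,O$, a radius $r$ and $C\subseteq(\Sigma\times O)^{B_r}$, whether there is a rule $U$ such that all $r$-patterns of $(t,U(t))$ lie in $C$ for every tree $t$ \cite[Theorem~4.2 and Corollary~5.5]{Reznik}. In the instances used there, every tree has some labelling with all patterns in $C$, by \cite[Remark~5.4(1)]{Reznik} and compactness.
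\end{itemize}

\begin{theorem}[Dichotomy theorem]\label{thm.main}
Let $\Gamma$ be a set of relations on a finite set $A$.
\begin{enumerate}
\item If $\Gamma$ has a cyclic polymorphism, then it is decidable, given $k$, a first-order sentence $\alpha$ and a $\Gamma$-equation, whether the equation is solvable in $T_k+\alpha$. If it is, a solution can be computed.
\item If $\Gamma$ is finite, contains equality and has no cyclic polymorphism, then solvability of $\Gamma$-equations in $T_2$ is undecidable, even for equations that are valid in $T_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Repeating a list of variables periodically in a cyclic polymorphism gives one of prime arity, say $c$. Let $u(x)=c(x,\ldots,x)$ and choose $j\geq1$ with $u^{2j}=u^j$. Applying $u^j$ to a solution gives a solution, so we may restrict $A$ and all relations to $u^j(A)$. On this set $u^{2j-1}\circ c$ is an idempotent cyclic polymorphism. Next replace the constants by predicates, let $\alpha$ say also that these are singletons, and add $\alpha$ as a conjunct to every constraint. Now Lemma~\ref{lem.criterion} applies.

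There are finitely many choices of $\Pi$, of the multiplicities and of $V$, and they can be listed effectively. Fix them. By Hanf's theorem for labelled trees, the truth of $\psi$ in the labelled standard model is a computable Boolean combination of statements that a labelled pattern occurs at least a given number of times. Such a statement holds exactly if the pattern occurs in $(t,V(t))$ for some $t\in\Omega_\Pi$, or occurs often enough in the $(t_i,z_i)$, counted with multiplicities. So the criterion of Lemma~\ref{lem.criterion} is a computable MSO sentence, and Rabin's theorem decides it. If a solution exists, it can be found by enumerating proofs.

2. Take an instance of (D) and code $\Sigma$ by unary predicates, so that every combination of truth values denotes a letter. For $\sigma\in\Sigma^{B_r}$ let $R_\sigma=\{\theta\in O^{B_r}\mid(\sigma,\theta)\in C\}$. Consider the equation with one $O$-valued unknown and, for each $\sigma$, the clause
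\[
\forall y\,\bigl(\text{``the $r$-pattern at $y$ is $\sigma$''}\to R_\sigma((X(yw))_{w\in B_r})\bigr).
\]
It is valid in $T_2$. It is solvable exactly if a rule as in (D) exists; for the forward direction, evaluate a solution in a model containing all trees.

By (C), a search finds a pp-power of $(A;\Gamma)$ that is homomorphically equivalent to $(O;(R_\sigma)_\sigma)$. Passing to it preserves validity and solvability. Replace $X$ by a tuple of $A$-valued unknowns and each relation by its definition. Replace each existential variable of each clause by a new unknown evaluated at $y$, and split the conjunctions into separate clauses. The result is a $\Gamma$-equation. Validity and solvability are again preserved, since the lexicographically first witnesses are definable from $X$.
\end{proof}

\section{Applications to Horn formula equations}\label{sec.app}

We first specialise the theorem to ordinary predicate variables.

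\begin{corollary}\label{cor.horn}
Solvability in $T_k+\alpha$ is decidable for Horn formula equations and for dual Horn formula equations with unary predicate variables.
\end{corollary}
\begin{proof}
Use the cyclic polymorphisms $\land$ and $\lor$, see Example~\ref{ex.horn}.
\end{proof}

More generally, the decidable Boolean cases are the six classes of Schaefer~\cite{Schaefer}.

\begin{corollary}
Let $\Gamma$ be a finite set of relations on $\{0,1\}$ that contains equality. Solvability of $\Gamma$-equations in $T_2$ is decidable if and only if $\Gamma$ is preserved by a constant, by $\land$, by $\lor$, by majority, or by $x\oplus y\oplus z$.
\end{corollary}
\begin{proof}
These operations are cyclic, if constants are regarded as binary operations. If none of them is a polymorphism, then by Post's classification~\cite{Post} every polymorphism is a projection or a negated projection, and hence not cyclic.
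\end{proof}

The functions need not be bijections. Let $T_k^\circ$ say that $k$ binary relations are partial injections whose edges together form an undirected multigraph without cycles. Unary predicates and constants are allowed as before.

\begin{corollary}\label{cor.partial}
Theorem~\ref{thm.main}.1 and Corollary~\ref{cor.horn} also hold for $T_k^\circ+\alpha$.
\end{corollary}
\begin{proof}
Add a predicate $P$, required to be nonempty and to contain the constants. Read the relations as the graphs of the $f_i$, and relativise $\alpha$ and the equation to $P$. The $P$-part of a model of $T_k$ satisfies $T_k^\circ$, so a solution of the original equation relativises to one of the new equation.

Conversely, let $\calM\models T_k^\circ+\alpha$. Embed each component into its own copy of $\F$, with $P$ marking the image and all predicates false elsewhere. The $r$-pattern at a vertex of $\calM$ is determined by its $r$-neighbourhood in $\calM$. So a solution of the new equation gives a definable labelling of $\calM$ that satisfies $\psi$. Conclude by compactness, as in Lemma~\ref{lem.criterion}.
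\end{proof}

This covers the usual axioms for the natural numbers with successor, for lists over a finite alphabet, and for binary trees with parent pointers, each with arbitrary unary predicates. Consider a program that moves one cursor through such a structure without changing it, and that may also have Boolean variables. Its verification condition is a Horn formula equation with one unary predicate variable for each location and each value of the Boolean variables. So it is decidable whether a given first-order partial correctness assertion about it has first-order inductive invariants in the theory.

The restriction to unary predicate variables is necessary. Over the natural numbers with successor, Horn clauses with binary predicate variables can say that a deterministic two-counter machine never rejects. If the machine accepts, its finitely many reachable configurations give a solution. If it rejects, there is none. These two cases are recursively inseparable.

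\section{Conclusion}

For unary unknowns over Cayley trees, and for finite sets of relations containing equality, first-order solvability is decidable exactly when there is a cyclic polymorphism. For Horn formula equations in this setting, the gap between validity and solvability observed in~\cite{HK21} can thus be detected by an algorithm, with no restriction on the form of the solution.

The closest earlier decidability result is that of Salo and T\"orm\"a~\cite{ST}. They show that the existence of a solving rule is decidable on the line, that is, for $k=1$ and local constraints, without any assumption on polymorphisms. Reznik's theorem shows that this fails for $k=2$. The boundedness problem, which is decidable over trees~\cite{BOW}, concerns the definability of the least fixed point itself, whereas a Horn formula equation may be solvable although its least solution is not definable. Polymorphisms have also been used to classify distributed~\cite{BD} and Borel~\cite{Thornton} constraint satisfaction problems. Our alternation of absorbing subuniverses and simple quotients follows a pattern familiar from~\cite{BK14,Zhuk}. What makes it applicable here is that conditions (F1) and (F2) survive both steps with the same $n$, and that they can be obtained from the decidable property of coherence.

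Our procedure calls Rabin's theorem and uses unbounded search, and we have not determined the complexity of the problem. We also leave open the extension to trees of unbounded degree and to data types with constructors of higher arity.

\end{document}
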